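\documentclass[preprint,onecolumn,number]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\kk}{{\mathfrak K}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\OO}{{\mathcal O}}
\newcommand{\TT}{{\mathcal T}}
\newcommand{\wh}[1]{\widehat{#1}}

\begin{document}
\begin{frontmatter}
\title{On the Undecidability of Flatness for\\Linear Systems with Periodic Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The trajectories of a $\pi$-flat linear delay system can be freely parameterized once a polynomial $\pi$ of the delay operators has been inverted. Cazaurang, L\'evine and Morio compute such a polynomial for constant delays and time-varying coefficients. We show that their method extends to certain time-varying delays for which no algorithm can minimize $\pi$. Arbitrarily close to any two constant delays, we give two analytic periodic delays for which $\pi$-flatness is decidable, over an explicit coefficient field, whereas it is undecidable whether $\pi$ can be taken to be a monomial ($\delta$-flatness). This holds already for two states and two inputs, and the time window needed by a $\delta$-flat output admits no computable bound. With a suitable third delay, flatness itself ($\pi=1$) is undecidable. We also prove that $\delta$-flatness is undecidable for one constant delay together with one suitable periodic delay. The proofs encode tilings of the plane in the failure of the delays to commute.
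\end{abstract}
\end{frontmatter}

\section{Introduction}
A control system is flat when its trajectories are in one-to-one correspondence with those of a free output, through formulas involving finitely many derivatives \cite{FLMR}. For linear systems with delays, Mounier \cite{Mounier,FM} introduced the weaker notion of $\pi$-freeness, or $\pi$-flatness, in which the formulas may also contain the inverse of a \emph{liberation polynomial} $\pi$ of the delay operators. The form of $\pi$ matters. If $\pi=1$, the system is flat. If $\pi$ is a monomial, the system is called $\delta$-flat, and the formulas are finite sums of delayed and advanced terms. Other polynomials lead to infinite series.

Cazaurang, L\'evine and Morio \cite{CLM} compute $\pi$-flat outputs for meromorphic coefficients and one or several constant delays. They work over the principal ideal ring $\kk(\delta)[\frac{d}{dt}]$ and obtain $\pi$ as a common denominator. The method was refined by Antritter, Cazaurang, L\'evine and Middeke \cite{ACLM}. Neither algorithm is claimed to give the smallest $\pi$: it is noted in \cite{CLM} that finding a basis over the original ring would need stronger tools, and in \cite[Remark~2]{ACLM} that a liberation polynomial of least degree exists.

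Stronger tools are available in several cases. For constant coefficients and constant delays, flatness is decidable by the Quillen--Suslin theorem and Gr\"obner bases. For Ore algebras, projectivity of the system module is decidable \cite{CQR}, and over Weyl algebras bases can be computed in rank at least two \cite{QR,Stafford}. Quadrat and Ushirobira \cite{QU1,QU2} have constructed the ring of operators of a time-varying delay as an Ore extension and studied its Noetherianity and its Gr\"obner bases, in order to treat flatness and related properties. We are not aware of an earlier undecidability result for the flatness of linear systems.

This paper exhibits a limit to these developments. Our contributions are the following.
\begin{enumerate}
\item There are two periodic delays, arbitrarily close to prescribed constants, for which the method of \cite{CLM} still decides $\pi$-flatness over an explicit coefficient field, but $\delta$-flatness is undecidable, even with two states and two inputs (Theorem~\ref{two-thm}).
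\item For these systems we bound from below the time window used by any $\delta$-flat output, whatever its meromorphic coefficients and its order of differentiation. The window needed is not bounded by any computable function of the size of the system (Theorem~\ref{main-thm} and Corollary~\ref{main-cor}).
\item With a suitable third delay, it is undecidable whether $\pi$ can be taken equal to $1$ (Theorem~\ref{three-thm}). One constant delay and one suitable periodic delay suffice for the undecidability of $\delta$-flatness (Theorem~\ref{const-thm}).
\end{enumerate}

The reduction starts from Berger's domino problem \cite{Berger} and borrows several ideas from algebra. Our two delays generate a free metabelian group, which we describe by the coordinates of Magnus \cite{Magnus}. Lohrey and Steinberg \cite{LS} used tilings to show that submonoid membership is undecidable in that group, and Umirbaev \cite{Umirbaev} proved undecidability of the membership problem for free solvable groups of derived length at least three. The commutative core of our encoding is the undecidability of the consistency of polynomial difference equations on $\ZZ^{2}$, for which see Pogudin, Scanlon and Wibmer \cite[Proposition~3.9]{PSW}. What has to be added is a realization of such equations by a single linear input operator containing only delays, and an obstruction that survives differentiation and arbitrary time-varying coefficients.

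Section~\ref{statement-sec} sets up the operator rings and extends the $\pi$-flatness test. Section~\ref{main-sec} contains the reduction and the lower bound, under a hypothesis on the delays. Section~\ref{ex-sec} gives three explicit families of delays satisfying this hypothesis.

\section{Problem Statement}\label{statement-sec}

Fix $\omega>0$ and $T=2\pi/\omega$. By a \emph{periodic delay} we mean a real analytic $T$-periodic function $\tau$ with $\tau>0$ and $\dot\tau<1$. Constants are allowed. Given periodic delays $\tau_{1},\ldots,\tau_{s}$, set $\delta_{i}f(t)=f(t-\tau_{i}(t))$ and $\partial=\frac{d}{dt}$. We study systems
\begin{equation}\label{sys}
Ax=Bu,\qquad x\in\RR^{n},\quad u\in\RR^{m},
\end{equation}
where the entries of the $n\times(n+m)$ matrix $G=(A,-B)$ are polynomials of $\delta_{1},\ldots,\delta_{s},\partial$. As in \cite{CLM}, the coefficients belong to the field $\kk$ of meromorphic functions on the real line.

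\subsection{Algebraic Framework}

Let $\Gamma$ be the group generated by $\delta_{1},\ldots,\delta_{s}$. Each $\gamma\in\Gamma$ acts by $\gamma f=f\circ\theta_{\gamma}$, where $\theta_{\gamma}(t)=t-\tau_{\gamma}(t)$ is an increasing analytic diffeomorphism and $\tau_{\gamma}$ is $T$-periodic. For $\varphi\in\kk$ we have
\begin{equation}\label{rules}
\tau_{\gamma\gamma'}=\tau_{\gamma}+\tau_{\gamma'}\circ\theta_{\gamma},\quad
\gamma\varphi=(\varphi\circ\theta_{\gamma})\gamma,\quad
\partial\varphi=\varphi\partial+\dot\varphi,\quad
\partial\gamma=\dot\theta_{\gamma}\gamma\partial .
\end{equation}
Here and below, functions are identified with multiplication operators, and products are compositions.

We write $\kk[\delta]$ for the ring generated by $\kk$ and the $\delta_{i}$, and $\kk[\delta^{\pm1}]$ for the ring generated by $\kk$ and $\Gamma$. We set
$$\OO^{+}=\kk[\delta][\partial],\qquad \OO=\kk[\delta^{\pm1}][\partial].$$
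The ring $\OO$ is generated by $\OO^{+}$ and the inverse of the monomial $\delta_{1}\cdots\delta_{s}$.

Put $\wh\gamma=\dot\theta_{\gamma}\gamma$. Thus $\wh\delta_{i}f(t)=(1-\dot\tau_{i}(t))f(t-\tau_{i}(t))$ is the delay operator that preserves integrals. By the chain rule, $\gamma\mapsto\wh\gamma$ extends to a ring homomorphism $f\mapsto\wh f$ from the group ring $\ZZ[\Gamma]$ to $\OO$, and
\begin{equation}\label{hat}
\wh f\,\partial=\partial f\qquad(f\in\ZZ[\Gamma]).
\end{equation}
By (\ref{rules}), every $V\in\OO$ is a finite sum
\begin{equation}\label{normal}
V=\sum_{\gamma\in\Gamma}\sum_{k\geq0}\partial^{k}\,\wh\gamma\,\varphi_{k,\gamma},\qquad \varphi_{k,\gamma}\in\kk .
\end{equation}
This expression is unique. Indeed, finitely many distinct maps $\theta_{\gamma}$ take distinct values outside a discrete set, and finite jets of a function can be prescribed at distinct points.

The \emph{support} of $V$ is the set of $\gamma$ occurring in (\ref{normal}). The \emph{horizon} of $V$ is the maximum of $\sup_{t}|\tau_{\gamma}(t)|$ over the support. Thus an operator of horizon $h$ only uses, at time $t$, the germ of its argument along $[t-h,t+h]$. We call $V$ \emph{causal} if $\tau_{\gamma}\geq0$ on its support. By (\ref{rules}), the horizon of a product is at most the sum of the horizons, and the causal operators form a ring.

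\subsection{Flatness, $\delta$-Flatness and $\pi$-Flatness}

\begin{defn}\label{flat-def}
System (\ref{sys}) is \emph{flat over} a ring containing $\OO^{+}$ if there are matrices $P$, $Q$, $X$ over that ring, of sizes $m\times(n+m)$, $(n+m)\times m$ and $(n+m)\times n$, such that
\begin{equation}\label{flat-eq}
\begin{pmatrix}G\\P\end{pmatrix}^{-1}=(X,\;Q).
\end{equation}
It is \emph{flat} if it is flat over $\OO^{+}$, and \emph{$\delta$-flat} if it is flat over $\OO$. In the latter case $y=P\binom{x}{u}$ is a \emph{$\delta$-flat output}, and its \emph{horizon} is the largest horizon of an entry of $P$ or $Q$.
\end{defn}

When the rows of $G$ are left independent, (\ref{flat-eq}) says that the system module is free with basis $y$, and $\binom{x}{u}=Qy$. Indeed, freeness with this basis amounts to $GQ=0$, $PQ=I$ and $I-QP=XG$ for some $X$. These identities give $GXG=G$ and $PXG=0$, hence $GX=I$ and $PX=0$.

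Suppose that $\kk[\delta^{\pm1}]$ has a skew field of fractions $\kk(\delta)$. Following \cite{CLM,ACLM}, we then call the system \emph{$\pi$-flat} if it is flat over $\kk(\delta)[\partial]$. A \emph{liberation polynomial} is a non zero $\pi\in\kk[\delta^{\pm1}]$ such that $\pi P$ and $\pi Q$ have entries in $\OO$, for some solution of (\ref{flat-eq}).

\subsection{Affine Delays and the $\pi$-Flatness Test}

Let $\sigma(t)=\tan(\omega t/2)$. We say that $\gamma\in\Gamma$ is \emph{affine} if
\begin{equation}\label{affine}
\sigma=M_{\gamma}\circ\sigma\circ\theta_{\gamma}
\end{equation}
for an affine map $M_{\gamma}$ of $\RR$, necessarily of positive slope. The affine elements form a subgroup on which $M_{\gamma\gamma'}=M_{\gamma}\circ M_{\gamma'}$. For such an element, $\theta_{\gamma}$ preserves the set $T/2+T\ZZ$ of poles of $\sigma$. Hence
$$\ell(\gamma)=\tau_{\gamma}(T/2)\in T\ZZ$$
is additive in $\gamma$. If $M_{\gamma}$ is the identity, then $\tau_{\gamma}$ is constant. It follows that $\gamma\mapsto(M_{\gamma},\ell(\gamma))$ is injective.

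Although affine delays need not commute, the method of \cite{CLM,ACLM} applies to them.

\begin{prop}\label{test-prop}
Assume that $\delta_{1},\ldots,\delta_{s}$ are affine. Then $\kk(\delta)$ exists, $\kk(\delta)[\partial]$ is left and right Euclidean, and (\ref{sys}) is $\pi$-flat if and only if $G$ is hyper-regular, that is, right invertible over $\kk(\delta)[\partial]$.

Assume moreover that $\omega\in\QQ$ and that the maps $M_{\delta_{i}}$ have coefficients in $\QQ(\lambda,\mu)$, with $\lambda,\mu$ algebraically independent. Then an algorithm decides $\pi$-flatness for systems with coefficients in $\kk_{0}=\QQ(\lambda,\mu,\sigma)$, and computes $\pi$, $P$ and $Q$ when they exist.
\end{prop}

\begin{proof}
The group $\Gamma$ embeds in the product of $\ZZ$ and the group of increasing affine maps. It is therefore solvable, and it has a lexicographic order invariant on both sides. Comparing leading terms shows that $\kk[\delta^{\pm1}]$ is a domain.

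For the Ore condition we use Tamari's argument \cite{Tamari}. Let $f,f'$ be non zero with supports in a finite set $S$. Solvable groups are amenable, so there is a finite set $S'$ with $|S'S|<2|S'|$. The left $\kk$-linear map $(p,p')\mapsto pf-p'f'$, on pairs supported in $S'$, then has a non zero kernel. This gives a non zero common left multiple, and right multiples are obtained symmetrically. So $\kk(\delta)$ exists.

By (\ref{rules}), $\partial f=\alpha(f)\partial+\partial_{0}(f)$, where $\alpha(\varphi\gamma)=\varphi\wh\gamma$ is an automorphism and $\partial_{0}(\varphi\gamma)=\dot\varphi\gamma$ is an $\alpha$-derivation. Both extend uniquely to the field of fractions, and the resulting Ore polynomial ring $\kk(\delta)[\partial]$ is Euclidean on both sides \cite[Chapter~2]{Cohn}.

Euclidean division on the columns gives a unimodular $U$ with $GU=(\Delta,0)$, where $\Delta$ is square and lower triangular. Now $G$ is right invertible if and only if all diagonal entries of $\Delta$ are non zero and of degree $0$ in $\partial$. In that case the last $m$ rows of $U^{-1}$ form a matrix $P$ satisfying (\ref{flat-eq}). Conversely, (\ref{flat-eq}) implies $GX=I$.

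Under the additional assumptions, $\kk_{0}$ is a field of rational functions over $\QQ$. It is stable under $\Gamma$ by (\ref{affine}), and under differentiation since $\dot\sigma=\omega(1+\sigma^{2})/2$. Differentiating (\ref{affine}) shows that it contains every $\dot\theta_{\gamma}$. The preceding arguments thus hold over $\kk_{0}$. Equality in $\Gamma$ is tested on the pairs $(M_{\gamma},\ell(\gamma)/T)$, and common multiples are found by enumerating the finite sets $S'$. Hence $\kk_{0}(\delta)$ is a computable skew field, and $U$, $\Delta$ and a common left denominator $\pi$ can be computed. The test on $\Delta$ has the same outcome over $\kk_{0}$ and over $\kk$.
\end{proof}

\subsection{Admissible Delays}

\begin{defn}\label{adm-def}
The periodic delays $\tau_{1},\ldots,\tau_{s}$ are \emph{admissible} if there are two nonempty products $a$ and $b$ of the operators $\delta_{i}$ that are affine, and such that $M_{a}$ and $M_{b}$ have algebraically independent slopes $\lambda$, $\mu$ and distinct fixed points in $\RR$.
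\end{defn}

Assume this, and let $\Gamma_{0}$ be the group generated by $a$ and $b$. In a suitable affine coordinate $z$, we have $M_{a}(z)=\lambda z$ and $M_{b}(z)=\mu z+1$. For $\gamma\in\Gamma_{0}$, it follows that
$$M_{\gamma}(z)=\lambda^{i}\mu^{j}z+\sum_{q\in\ZZ^{2}}n_{\gamma}(q)\,\lambda^{q_{1}}\mu^{q_{2}} .$$
The vector $e(\gamma)=(i,j)$ and the finitely supported function $n_{\gamma}:\ZZ^{2}\to\ZZ$ are unique, by algebraic independence. They satisfy
\begin{equation}\label{cocycle}
e(\gamma\gamma')=e(\gamma)+e(\gamma'),\qquad
n_{\gamma\gamma'}(q)=n_{\gamma}(q)+n_{\gamma'}(q-e(\gamma)).
\end{equation}
If a word in $a$ and $b$ is read as a path of horizontal and vertical unit steps, then $e$ is its endpoint and $n$ counts, with signs, its passages through each vertical edge.

We write $\ell(i,j)=i\ell(a)+j\ell(b)$, so that $\ell(\gamma)=\ell(e(\gamma))$. Note that $\ell(a)$ and $\ell(b)$ are positive. An element of $\Gamma_{0}$ is determined by $e(\gamma)$ and $n_{\gamma}$. Consequently, by (\ref{cocycle}), the normal subgroup $\mathcal N=\ker e$ of $\Gamma_{0}$ is abelian.

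\section{Main Result}\label{main-sec}

Throughout this section the delays are fixed and admissible.

A \emph{tile set} $\TT$ consists of an integer $r\geq1$ and two sets $E_{1},E_{2}\subset\{1,\ldots,r\}^{2}$ of forbidden pairs. Put
$$\rho=r+1,\qquad v_{1}=(\rho,1),\qquad v_{2}=(2\rho,1),\qquad L=\rho\ZZ\times\ZZ=\ZZ v_{1}\oplus\ZZ v_{2}.$$
A \emph{tiling} of $\Omega\subset L$ is a map $\kappa:\Omega\to\{1,\ldots,r\}$ such that $(\kappa(p),\kappa(p+v_{i}))\notin E_{i}$ whenever $p$ and $p+v_{i}$ are in $\Omega$, for $i=1,2$. Berger's theorem \cite{Berger} states that no algorithm decides whether a given tile set tiles the plane $L\cong\ZZ^{2}$. By compactness, $\TT$ tiles $L$ if and only if it tiles every finite subset. We also use the strips
$$\Omega_{W}=\{p\in L:\ |\ell(p)|\leq W\}.$$

Set
$$c=a^{\rho},\qquad \beta_{k}=a^{k}ba^{\rho-k}\quad(0\leq k\leq r),\qquad D_{k}=\beta_{k}-\beta_{0}\quad(1\leq k\leq r).$$
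Let $f_{1},\ldots,f_{N}$ be the following polynomials of $a$ and $b$, in this order:
\begin{equation}\label{list}
1-b,\quad 1-c,\quad \beta_{0}-\sum_{k=1}^{r}D_{k},\quad
D_{k}\,c^{\,i-1}D_{l}\quad\bigl(i=1,2,\ (k,l)\in E_{i}\bigr).
\end{equation}
We associate to $\TT$ the system
\begin{equation}\label{tile-sys}
\Sigma_{\TT}:\qquad \dot x_{1}=g\,u_{1},\quad \dot x_{2}=u_{2},\qquad\text{where}\quad g=\sum_{j=1}^{N}\wh f_{j}\cos(j\omega t).
\end{equation}
The operator $g$ belongs to $\kk[\delta]$, has analytic $T$-periodic coefficients, and has degree at most $3r+5$ in $a$ and $b$. It is non zero, since its undelayed term is $\cos\omega t+\cos2\omega t$. So, whenever $\kk(\delta)$ exists, $\Sigma_{\TT}$ is $\pi$-flat with $y=(x_{1},x_{2})$ and $\pi=g$.

\begin{thm}\label{main-thm}
Let the delays be admissible and let $\TT$ be a tile set.
\begin{itemize}
\item[(i)] If $\TT$ does not tile the plane, then $\Sigma_{\TT}$ is $\delta$-flat. The operators $P$ and $Q$ can be chosen causal, with analytic $T$-periodic coefficients.
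\item[(ii)] If $\TT$ tiles $\Omega_{W}$, then every $\delta$-flat output of $\Sigma_{\TT}$ has horizon greater than $(W-W_{0})/2$, where $W_{0}=3(r+1)\ell(a)+2\ell(b)$.
\end{itemize}
In particular, $\Sigma_{\TT}$ is $\delta$-flat if and only if $\TT$ does not tile the plane.
\end{thm}

The proof uses three lemmas. The first two relate tilings to the right ideal generated by (\ref{list}).

\begin{lem}\label{bezout-lem}
If $\TT$ does not tile the plane, there are causal $p_{1},\ldots,p_{N}\in\ZZ[\Gamma_{0}]$ with $\sum_{j}f_{j}p_{j}=1$.
\end{lem}

\begin{proof}
Let $J=\sum_{j}f_{j}\ZZ[\Gamma_{0}]$, and let $H$ be the group generated by $b$ and $c$. The identities
$$hh'-1=(h-1)h'+(h'-1),\qquad h^{-1}-1=-(h-1)h^{-1}$$
show that $h-1\in J$ for all $h\in H$. If $f\in J$, then $hfh^{-1}=(h-1)fh^{-1}+fh^{-1}$ is also in $J$. Therefore $J_{0}=J\cap\ZZ[\mathcal N]$ is an ideal of the commutative ring $\ZZ[\mathcal N]$, stable under conjugation by $H$.

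We have $e(H)=L$ and $e(\beta_{k})=v_{1}$ for all $k$. For $p\in L$ and $1\leq k\leq r$, choose $h\in H$ with $e(h)=p$ and set
$$\xi_{p,k}=h\,(\beta_{k}\beta_{0}^{-1}-1)\,h^{-1}\in\ZZ[\mathcal N].$$
This does not depend on $h$, because $\mathcal N$ is abelian. Since $\beta_{0}=bc\in H$ and $e(\beta_{0}c^{\,i-1})=v_{i}$, we obtain
$$\beta_{0}-\sum_{k}D_{k}=\Bigl(1-\sum_{k}\xi_{0,k}\Bigr)\beta_{0},\qquad
D_{k}c^{\,i-1}D_{l}=\xi_{0,k}\,\xi_{v_{i},l}\;\beta_{0}c^{\,i-1}\beta_{0}.$$
We cancel the group elements on the right and conjugate by $H$. This shows that $J_{0}$ contains, for every $p\in L$, the elements
\begin{equation}\label{xi-rel}
1-\sum_{k}\xi_{p,k}\qquad\text{and}\qquad \xi_{p,k}\,\xi_{p+v_{i},l}\quad\bigl((k,l)\in E_{i}\bigr).
\end{equation}
Let $\Omega\subset L$ be a finite set without tiling. Modulo $J_{0}$,
$$1\equiv\prod_{p\in\Omega}\sum_{k}\xi_{p,k}=\sum_{\kappa:\Omega\to\{1,\ldots,r\}}\ \prod_{p\in\Omega}\xi_{p,\kappa(p)}\equiv0,$$
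since every $\kappa$ contains a forbidden pair. Hence $\sum_{j}f_{j}p'_{j}=1$ for some $p'_{j}\in\ZZ[\Gamma_{0}]$.

Each $\tau_{\gamma}$ is bounded and $\tau_{b^{\nu}}\geq\nu\min\tau_{b}$. So all the $p'_{j}b^{\nu}$ are causal for $\nu$ large, and
\begin{equation}\label{causal}
1=\sum_{j}f_{j}\,p'_{j}b^{\nu}+(1-b)(1+b+\cdots+b^{\nu-1})
\end{equation}
is an identity of the required form.
\end{proof}

In the next lemma, a function on $\Gamma$ is extended linearly to $\ZZ[\Gamma]$.

\begin{lem}\label{chi-lem}
If $\TT$ tiles $\Omega_{W}$, there is a function $\chi:\Gamma\to\QQ$ with $\chi(1)=1$ such that
\begin{equation}\label{chi-eq}
\chi(f_{j}\gamma)=0\qquad(1\leq j\leq N)
\end{equation}
for all $\gamma\in\Gamma$ with $\sup|\tau_{\gamma}|\leq W-W_{0}$. If $\TT$ tiles the plane, $\chi$ can be chosen so that (\ref{chi-eq}) holds for all $\gamma\in\Gamma$.
\end{lem}

\begin{proof}
Extend the tiling arbitrarily to a map $\kappa:L\to\{1,\ldots,r\}$. Every point of $\ZZ^{2}$ is uniquely of the form $p+(k,0)$ with $p\in L$ and $0\leq k\leq r$. Give it the weight
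$$w(p+(k,0))=\begin{cases}2&\text{if }k=\kappa(p),\\1&\text{otherwise.}\end{cases}$$
In particular $w=1$ on $L$. Let $\Gamma_{L}$ be the subgroup $\{\gamma\in\Gamma_{0}:e(\gamma)\in L\}$, and define
$$\chi(\gamma)=\prod_{q\in\ZZ^{2}}w(q-e(\gamma))^{\,n_{\gamma}(q)}\quad(\gamma\in\Gamma_{L}),\qquad\chi(\gamma)=0\quad(\gamma\notin\Gamma_{L}).$$
Then $\chi(1)=1$. The $f_{j}$ belong to $\ZZ[\Gamma_{L}]$, so (\ref{chi-eq}) is clear for $\gamma\notin\Gamma_{L}$.

For $\gamma,\gamma'\in\Gamma_{L}$, (\ref{cocycle}) gives
$$\chi(\gamma'\gamma)=\chi(\gamma)\prod_{q}w\bigl(q-e(\gamma')-e(\gamma)\bigr)^{\,n_{\gamma'}(q)}.$$
Now $n_{c}=0$, while $n_{b}$ and $n_{\beta_{k}}$ are the indicator functions of $(0,0)$ and $(k,0)$. Writing $[\,\cdot\,]$ for $1$ or $0$ according to whether the enclosed condition holds, we get
\begin{equation}\label{chi-rules}
\chi(b\gamma)=\chi(c\gamma)=\chi(\beta_{0}\gamma)=\chi(\gamma),\qquad
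\chi(D_{k}\gamma)=[\kappa(-e(\gamma)-v_{1})=k]\,\chi(\gamma).
\end{equation}
This proves (\ref{chi-eq}) for $j=1,2,3$. Both terms of $c^{\,i-1}D_{l}\gamma$ have endpoint $e(\gamma)+v_{i}$. Hence, with $p=-e(\gamma)-v_{1}-v_{i}$, (\ref{chi-rules}) yields
$$\chi(D_{k}c^{\,i-1}D_{l}\gamma)=[\kappa(p)=k]\,[\kappa(p+v_{i})=l]\,\chi(\gamma).$$
For $(k,l)\in E_{i}$, this vanishes as soon as $p$ and $p+v_{i}$ lie in the tiled region. That is always so for a tiling of the plane. For the strip, it suffices to note that $|\ell(p)|$ and $|\ell(p+v_{i})|$ are at most
$$|\ell(\gamma)|+\ell(v_{1}+v_{2})\leq\sup|\tau_{\gamma}|+W_{0}.\qedhere$$
\end{proof}

The third lemma recovers all the $\wh f_{j}$ from the two operators $g$ and $\partial$. It is an explicit reduction of the number of generators, in the spirit of \cite{Stafford}. Let $\OO^{+}_{\rm an}$ be the subring of $\OO^{+}$ of operators with analytic $T$-periodic coefficients.

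\begin{lem}\label{sep-lem}
Let $f_{1},\ldots,f_{N}$ be any polynomials of $\delta_{1},\ldots,\delta_{s}$ with integer coefficients, and let $g=\sum_{j}\wh f_{j}\cos(j\omega t)$. There are $Y_{j},Z_{j}\in\OO^{+}_{\rm an}$ such that $\wh f_{j}=gZ_{j}-\partial Y_{j}$.
\end{lem}

\begin{proof}
We compute modulo the right ideal $\partial\OO^{+}_{\rm an}$. For a trigonometric polynomial $\varphi$, (\ref{rules}) and (\ref{hat}) give
$$\wh f_{j}\varphi\,\partial=\partial f_{j}\varphi-\wh f_{j}\dot\varphi\equiv-\wh f_{j}\dot\varphi.$$
Let $q_{j}$ be a real polynomial equal to $1$ at $-j^{2}\omega^{2}$ and to $0$ at $-i^{2}\omega^{2}$ for $1\leq i\leq N$, $i\neq j$. Then
$$g\,q_{j}(\partial^{2})\equiv\wh f_{j}\cos(j\omega t),\qquad g\,q_{j}(\partial^{2})\,\partial\equiv j\omega\,\wh f_{j}\sin(j\omega t).$$
The operator
$$Z_{j}=q_{j}(\partial^{2})\circ\Bigl(\cos(j\omega t)+\frac{1}{j\omega}\,\partial\circ\sin(j\omega t)\Bigr)$$
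therefore satisfies $gZ_{j}\equiv\wh f_{j}\,(\cos^{2}(j\omega t)+\sin^{2}(j\omega t))=\wh f_{j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main-thm}]
(i) With the notations of Lemmas~\ref{bezout-lem} and~\ref{sep-lem}, put $Y=\sum_{j}Y_{j}\wh p_{j}$ and $Z=\sum_{j}Z_{j}\wh p_{j}$. These operators are causal, have analytic periodic coefficients, and satisfy
\begin{equation}\label{bezout}
gZ-\partial Y=1 .
\end{equation}
Define $P$ by
\begin{equation}\label{output}
y_{1}=x_{1}-Yx_{2},\qquad y_{2}=u_{1}-Zx_{2},
\end{equation}
and let $\varepsilon_{1}=\dot x_{1}-gu_{1}$ and $\varepsilon_{2}=\dot x_{2}-u_{2}$ be the components of $G\binom{x}{u}$. By (\ref{bezout}), the map $(x,u)\mapsto(\varepsilon,y)$ has the two-sided inverse
\begin{equation}\label{param}
x_{2}=\dot y_{1}-gy_{2}-\varepsilon_{1},\quad x_{1}=y_{1}+Yx_{2},\quad u_{1}=y_{2}+Zx_{2},\quad u_{2}=\dot x_{2}-\varepsilon_{2}.
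\end{equation}
This is (\ref{flat-eq}), with $P$ and $Q$ as announced.

(ii) Let $P,Q,X$ over $\OO$ satisfy (\ref{flat-eq}), and suppose that $P$ and $Q$ have horizon at most $h$, with $2h\leq W-W_{0}$. In the variables $(x_{1},x_{2},u_{1},u_{2})$,
$$G=\begin{pmatrix}\partial&0&-g&0\\0&\partial&0&-1\end{pmatrix}.$$
Since $XG=I-QP$, the matrix $X\partial$ consists of the first two columns of $I-QP$. Right multiplication by $\partial$ does not change supports, so $X$ has horizon at most $2h$. The upper left entry of $GX=I$ reads
\begin{equation}\label{contra}
1=\partial X_{11}-\sum_{j}\wh f_{j}V_{j},\qquad V_{j}=\cos(j\omega t)X_{31},
\end{equation}
and each $V_{j}$ has horizon at most $2h$.

Take $\chi$ from Lemma~\ref{chi-lem}. For $V$ written as in (\ref{normal}), set
$$\Phi(V)=\sum_{\gamma}\chi(\gamma)\,\varphi_{0,\gamma}\in\kk .$$
The map $\Phi$ is additive, vanishes on $\partial\OO$, and satisfies $\Phi(1)=1$. By (\ref{hat}), left multiplication by $\wh f_{j}$ preserves $\partial\OO$. Hence
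$$\Phi(\wh f_{j}V)=\sum_{\gamma}\chi(f_{j}\gamma)\,\varphi_{0,\gamma},$$
which is zero if $V$ has horizon at most $W-W_{0}$. Applying $\Phi$ to (\ref{contra}) gives $1=0$, a contradiction.

Finally, a tiling of the plane restricts to every strip. By (ii), there is then no $\delta$-flat output.
\end{proof}

\begin{cor}\label{main-cor}
For any fixed admissible delays, $\delta$-flatness of the systems $\Sigma_{\TT}$ is undecidable. Moreover, there is no computable function $\eta:\mathbb N\to\mathbb N$ such that every $\delta$-flat system $\Sigma_{\TT}$ with $r$ tiles has a $\delta$-flat output of horizon at most $\eta(r)$.
\end{cor}

\begin{proof}
The list (\ref{list}) is computable from $\TT$, so the first assertion follows from Theorem~\ref{main-thm} and Berger's theorem.

Suppose that $\eta$ exists. From $r$ we can compute an integer $\nu$ such that $W=\nu T\geq2\eta(r)+W_{0}$. If $\TT$ tiled $\Omega_{W}$ but not the plane, Theorem~\ref{main-thm} would contradict the definition of $\eta$. So $\TT$ tiles the plane if and only if it tiles $\Omega_{W}$.

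The latter property is decidable. The non zero homomorphism $\ell:L\to T\ZZ$ has an infinite cyclic kernel, and $\Omega_{W}$ is a computable finite union of its cosets. A tiling of $\Omega_{W}$ is thus a two-sided sequence over a finite alphabet that avoids finitely many words. Its existence amounts to that of a cycle in a finite graph. This contradicts Berger's theorem.
\end{proof}

\begin{ex}
Let $r=1$. If $E_{1}=E_{2}=\emptyset$, the list (\ref{list}) is
$$1-b,\qquad1-a^{2},\qquad2ba^{2}-aba .$$
The single tile tiles the plane, so $\Sigma_{\TT}$ is not $\delta$-flat. If we take $E_{1}=\{(1,1)\}$ instead, the polynomial $(aba-ba^{2})^{2}$ joins the list and the system becomes $\delta$-flat. The identity behind its flat output is
$$1=(1-\xi_{0,1})+\xi_{0,1}(1-\xi_{v_{1},1})+\xi_{0,1}\,\xi_{v_{1},1}.$$
\end{ex}

\begin{rem}\label{const-coef-rem}
The time-varying coefficients of $g$ serve to obtain an explicit system with two inputs. They are not needed for undecidability. Consider the system with integer coefficients
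$$\sum_{j=1}^{N}f_{j}z_{j}=0,\qquad \dot x=u,$$
with pseudo-state $(z_{1},x)$. If $\TT$ does not tile the plane, the $y_{j}=z_{j}+p_{j}x$ form a $\delta$-flat output, with $x=\sum_{j}f_{j}y_{j}$. If $\TT$ tiles the plane, write the elements of $\OO$ as $\sum_{\gamma}\gamma V_{\gamma}$ with $V_{\gamma}\in\kk[\partial]$. The map sending this sum to $\sum_{\gamma}\chi(\gamma)V_{\gamma}$ vanishes on $\sum_{j}f_{j}\OO$ but not at $1$. So the system matrix has no right inverse over $\OO$.
\end{rem}

\section{Examples of Admissible Delays}\label{ex-sec}

Let $\bar\tau_{1},\bar\tau_{2},\bar\tau_{3}$ and $\epsilon$ be arbitrary positive numbers. We say that $\tau_{i}$ is \emph{$\epsilon$-close} to $\bar\tau_{i}$ if $|\tau_{i}(t)-\bar\tau_{i}|+|\dot\tau_{i}(t)|<\epsilon$ for all $t$.

For an increasing affine map $M$ and an integer $k\geq1$, let $\tau_{M,k}$ be the continuous $T$-periodic function given by
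\begin{equation}\label{delay}
\tau_{M,k}(t)=kT+t-\frac{2}{\omega}\arctan\Bigl(M^{-1}\bigl(\tan\tfrac{\omega t}{2}\bigr)\Bigr),\qquad|t|<T/2 .
\end{equation}
The map $t\mapsto t-\tau_{M,k}(t)$ is a lift of the projective transformation $M^{-1}$ through the analytic covering $\sigma:\RR\to\RR\cup\{\infty\}$. It is therefore an analytic diffeomorphism. Moreover $|\tau_{M,k}-kT|<T$. So $\tau_{M,k}$ is a periodic delay, and its operator $\gamma$ is affine with $M_{\gamma}=M$ and $\ell(\gamma)=kT$. As $M$ tends to the identity, $\tau_{M,k}$ tends to the constant $kT$, uniformly together with each derivative.

\subsection{Two Periodic Delays}

Choose a large rational $\omega$ and positive integers $k_{i}$ such that $|k_{i}T-\bar\tau_{i}|<\epsilon/2$ for $i=1,2,3$. Let $\lambda,\mu$ be algebraically independent real numbers close to $1$, and put
\begin{equation}\label{two}
M_{1}(z)=\lambda z,\qquad M_{2}(z)=\mu(z+1)-1,\qquad\tau_{i}=\tau_{M_{i},k_{i}}\quad(i=1,2).
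\end{equation}

\begin{thm}\label{two-thm}
For algebraically independent $\lambda,\mu$ close enough to $1$, the delays (\ref{two}) are $\epsilon$-close to $\bar\tau_{1},\bar\tau_{2}$. For systems with these two delays and coefficients in $\kk_{0}=\QQ(\lambda,\mu,\sigma)$:
\begin{itemize}
\item[(i)] $\pi$-flatness is decidable, and a liberation polynomial is computable;
\item[(ii)] $\delta$-flatness is undecidable, already among the $\pi$-flat systems $\Sigma_{\TT}$, and the least horizon of a $\delta$-flat output has no computable bound;
\item[(iii)] no algorithm computes, for each $\pi$-flat system, the least number of terms of a liberation polynomial.
\end{itemize}
\end{thm}

\begin{proof}
Closeness follows from the convergence noted above, and (i) is Proposition~\ref{test-prop}. The fixed points of $M_{1}$ and $M_{2}$ are $0$ and $-1$, so the delays are admissible with $a=\delta_{1}$ and $b=\delta_{2}$. The coefficients of $\Sigma_{\TT}$ lie in $\kk_{0}$, because $\cos(j\omega t)\in\QQ(\sigma)$. Corollary~\ref{main-cor} gives (ii).

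If $\Sigma_{\TT}$ has a liberation polynomial with one term, then $P$ and $Q$ have entries in $\OO$. So has $X\partial$, which consists of two columns of $I-QP$, and hence so has $X$. The least number of terms is therefore $1$ exactly when $\Sigma_{\TT}$ is $\delta$-flat. This proves (iii).
\end{proof}

\begin{rem}
For $\lambda=\mu=1$, the delays (\ref{two}) are constant and all the $D_{k}$ vanish. Then $f_{1}c+f_{2}+f_{3}=1$, and Lemma~\ref{sep-lem} with (\ref{output})--(\ref{param}), which do not use admissibility, shows that every $\Sigma_{\TT}$ is flat. Thus an arbitrarily small modulation (\ref{two}) of the delays destroys the $\delta$-flatness of $\Sigma_{\TT}$ exactly when $\TT$ tiles the plane.
\end{rem}

\subsection{Three Delays and the Case $\pi=1$}

In Theorem~\ref{two-thm}, liberation polynomials and flat outputs may contain inverses of the delays, even when the resulting operators are causal. A third delay removes these inverses. Let $\zeta$ be the operator of constant delay $(k_{1}+k_{2}+k_{3})T$, and define $\delta_{3}$ by
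\begin{equation}\label{three}
\delta_{1}\delta_{2}\delta_{3}=\zeta .
\end{equation}
Equivalently, $\tau_{3}=\tau_{M_{3},k_{3}}$ with $M_{3}=(M_{1}\circ M_{2})^{-1}$.

\begin{thm}\label{three-thm}
For algebraically independent $\lambda,\mu$ close enough to $1$, the delays (\ref{two}), (\ref{three}) are $\epsilon$-close to $\bar\tau_{1},\bar\tau_{2},\bar\tau_{3}$. For systems with these three delays and coefficients in $\kk_{0}$:
\begin{itemize}
\item[(i)] $\pi$-flatness is decidable, and for a $\pi$-flat system one can compute a non zero $\pi\in\kk[\delta]$ with $\pi P$ and $\pi Q$ over $\OO^{+}$;
\item[(ii)] flatness is undecidable, already among $\pi$-flat systems with two states, two inputs and analytic periodic coefficients.
\end{itemize}
\end{thm}

\begin{proof}
Closeness holds because $M_{3}$ also tends to the identity. All delays are $T$-periodic, so $\zeta$ is central in $\Gamma$. Hence
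$$\zeta\delta_{1}^{-1}=\delta_{2}\delta_{3},\qquad\zeta\delta_{2}^{-1}=\delta_{3}\delta_{1},\qquad\zeta\delta_{3}^{-1}=\delta_{1}\delta_{2}.$$
For each $\gamma\in\Gamma$ and all large $\nu$, the element $\zeta^{\nu}\gamma$ is therefore a product of $\delta_{1},\delta_{2},\delta_{3}$. Assertion (i) follows from Proposition~\ref{test-prop} on replacing $\pi$ by $\zeta^{\nu}\pi$.

For (ii), take $a=\delta_{1}$ and $b=\delta_{2}$, append $f_{N+1}=1-\zeta$ to (\ref{list}), and form the system (\ref{tile-sys}) with this longer list. Again $g\neq0$, so the system is $\pi$-flat.

If $\TT$ does not tile the plane, Lemma~\ref{bezout-lem} gives
$$1=\sum_{j\leq N}f_{j}\,p_{j}\zeta^{\nu}+f_{N+1}\,(1+\zeta+\cdots+\zeta^{\nu-1}).$$
For large $\nu$, all factors are polynomials of $\delta_{1},\delta_{2},\delta_{3}$. Lemma~\ref{sep-lem} then yields (\ref{bezout}) with $Y,Z\in\OO^{+}$, and (\ref{output})--(\ref{param}) show that the system is flat.

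Suppose that $\TT$ tiles the plane. If $\zeta^{\nu}\in\Gamma_{0}$, then $e(\zeta^{\nu})=0$ since $M_{\zeta}$ is the identity, so $\ell(\zeta^{\nu})=0$ and $\nu=0$. Thus $\Gamma=\Gamma_{0}\times\langle\zeta\rangle$. Take $\chi$ from the last assertion of Lemma~\ref{chi-lem}, and put $\chi'(\gamma\zeta^{\nu})=\chi(\gamma)$ for $\gamma\in\Gamma_{0}$. Then $\chi'(1)=1$ and $\chi'(f_{j}\gamma)=0$ for all $j\leq N+1$ and all $\gamma\in\Gamma$. The map $\Phi$ built from $\chi'$ rules out (\ref{contra}), so the system is not even $\delta$-flat. Berger's theorem completes the proof.
\end{proof}

\subsection{One Constant and One Periodic Delay}

Definition~\ref{adm-def} only asks that two products of the delays be affine. This allows one of the two delays to remain constant.

\begin{thm}\label{const-thm}
There is a periodic delay $\tau_{2}$, $\epsilon$-close to $\bar\tau_{2}$, such that the constant delay $\tau_{1}=\bar\tau_{1}$ and $\tau_{2}$ are admissible. Both conclusions of Corollary~\ref{main-cor} therefore hold for this pair.
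\end{thm}

\begin{proof}
Put $\psi=\omega\bar\tau_{1}/2$. By the addition formula for the tangent, $\delta_{1}$ satisfies (\ref{affine}) with the projective map
$$R_{\psi}(z)=-\cot\psi-\frac{1}{\sin^{2}\psi\,(z-\cot\psi)}$$
in place of an affine one. The rule $M_{\gamma\gamma'}=M_{\gamma}\circ M_{\gamma'}$ remains valid for projective maps. Assume that $\lambda>0$ and $\cot\psi$ are algebraically independent, and set
$$M(z)=\lambda(z+\cot2\psi)+\cot\psi,\qquad\tau_{2}=\tau_{M,k},\qquad a=\delta_{2},\qquad b=\delta_{1}\delta_{2}\delta_{1}^{2}.$$
Then $M_{a}=M$, and
$$M(R_{2\psi}(z))-\cot\psi=-\frac{\lambda}{\sin^{2}2\psi\,(z-\cot2\psi)}.$$
Consequently
$$M_{b}(z)=R_{\psi}\circ M\circ R_{2\psi}(z)=\mu(z-\cot2\psi)-\cot\psi,\qquad\mu=\frac{4\cos^{2}\psi}{\lambda}.$$
So $b$ is affine, and $\lambda,\mu$ are algebraically independent. The fixed points of $M_{a}$ and $M_{b}$ are
$$\frac{\lambda\cot2\psi+\cot\psi}{1-\lambda}\qquad\text{and}\qquad\frac{\mu\cot2\psi+\cot\psi}{\mu-1}.$$
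Regard them as rational functions of $\lambda$ over $\QQ(\cot\psi)$. Since $\cot\psi$ is transcendental, $\cot2\psi+\cot\psi\neq0$ and $4\cos^{2}\psi\neq1$. The first function thus has a pole at $\lambda=1$ and the second has none. They are different, and the delays are admissible.

It remains to choose the parameters. Take a large $\omega_{0}$ with $\tan(\omega_{0}\bar\tau_{1}/2)=\sqrt3$, and an integer $k\geq1$ such that $|kT-\bar\tau_{2}|<\epsilon/2$ when $\omega=\omega_{0}$. At $(\omega,\lambda)=(\omega_{0},1)$ we have $\cot2\psi=-\cot\psi$, so $M$ is the identity. Pairs $(\omega,\lambda)$ with $\lambda$ and $\cot\psi$ algebraically independent are dense, and any such pair close enough to $(\omega_{0},1)$ makes $\tau_{2}$ $\epsilon$-close to $\bar\tau_{2}$.
\end{proof}

\section{Concluding Remarks}
The method of \cite{CLM} inverts all polynomials of the delays and recovers a denominator afterwards. For the delays of Theorems~\ref{two-thm} and~\ref{three-thm}, this remains an algorithm, but it cannot be completed by a step that decides whether the denominator was necessary. In the two-delay case, the systems $\Sigma_{\TT}$ have a liberation polynomial of degree at most $3r+5$, whereas doing without it, when possible, requires time windows with no computable bound in $r$.

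The delays used here are special, although they approximate all constant delays: they are projective in the variable $\tan(\omega t/2)$ and involve two algebraically independent parameters. Our results do not cover algebraic parameters or sinusoidal delays. They also leave open the single-input case, and flatness over $\OO^{+}$ with only two delays.

\end{document}
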